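\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RM}{{\rm RM}}
\newcommand{\bias}{{\rm bias}}

\begin{document}

\title{Parity-Check Matrices with Optimal Dead-End or Stopping Set
Enumerators for Reed-Muller Codes of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative erasure decoding recovers every recoverable codeword if
the parity-check matrix has the optimal dead-end set enumerator,
and every recoverable bit if it has the optimal stopping set
enumerator. A result of Weber and Abdel-Ghaffar shows that
$n^{k+1}$ rows achieve the former for any binary linear $[n,k]$
code. We study how far this bound can be improved for Reed-Muller
codes of fixed order $r$, as the length $n$ grows. The least number
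of rows is $\Theta(n^3/\log^2n)$ for $r=1$ and $n^{(1/2+o(1))k}$
for $r=2$. For $r\ge3$, it lies between $n^{(1/2-o(1))k}$ and
$n^{(2/3+o(1))k}$. In contrast, the optimal stopping set enumerator
takes $n^{(1+o(1))k}$ rows for every fixed $r\ge2$. For the duals
of the codes of fixed order $r\ge2$, the exponent in the bound of
Hollmann and Tolhuizen is asymptotically exact.
\end{abstract}

\section{Introduction} \label{intro}

On the binary erasure channel, an iterative decoder repeatedly
looks for a parity check that contains exactly one erased bit. It
halts when the remaining erasures form a stopping set \cite{DPTRU}.
Redundant checks remove stopping sets, and one may ask how many are
needed. Schwartz and Vardy \cite{SV} and Han and Siegel \cite{HS}
studied this question for stopping sets smaller than the minimum
distance. For Reed-Muller codes, a number of checks polynomial in
the length removes all of these \cite{SV,Et}.

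Weber and Abdel-Ghaffar \cite{WA} considered two stronger goals.
Let $\cal C$ be a binary linear $[n,k]$ code with parity-check
matrix $\bf H$. A set of positions is {\em incorrigible} if it
contains the support of a non-zero codeword. It is a {\em stopping
set} if no row of $\bf H$ meets it exactly once, and a {\em
dead-end set} if it contains a non-empty stopping set. The
polynomials $I(x)$, $S(x)$, and $D(x)$ enumerate these sets by
size, and $S^\star(x)$ is the stopping set enumerator of the matrix
listing all dual codewords. If $D(x)=I(x)$, iterative decoding
recovers the codeword whenever exhaustive decoding does. If
$S(x)=S^\star(x)$, the same is true of each individual bit. Let
$\rho({\cal C})$ and $\sigma({\cal C})$ be the least numbers of
rows achieving the first and the second goal, respectively. Then
$\rho({\cal C})\le\sigma({\cal C})$.

Two general upper bounds appear in \cite{WA}. The first, due to
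Hollmann and Tolhuizen \cite{HT}, holds for $k<n$ and reads
\begin{equation} \label{ht}
\rho({\cal C})\le 2^{n-k-1}.
\end{equation}
The second \cite[Theorems 3 and 4]{WA} uses the dual codewords of
weight at most $k+1$. With $H$ denoting the binary entropy
function, it reads
\begin{equation} \label{wa}
\rho({\cal C})\le 2^{nH((k+1)/n)} \quad\mbox{if $k\le n/2-1$.}
\end{equation}
The running example in \cite{WA} is the $[8,4,4]$ Reed-Muller
code, for which eight rows give $D(x)=I(x)$, while
$S(x)=S^\star(x)$ takes fourteen.

In this paper, we examine these bounds, and the gap between the two
goals, for the Reed-Muller codes $\RM(r,m)$ of length $n=2^m$,
with $r$ fixed and $m\to\infty$. For these codes, the right-hand
side of (\ref{wa}) is $n^{(1+o(1))k}$. We prove that
\begin{equation} \label{summary}
\begin{array}{ll}
\rho=\Theta(n^3/\log^2n) & \mbox{if $r=1$,}\\[2pt]
\rho=n^{(1/2+o(1))k} & \mbox{if $r=2$,}\\[2pt]
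n^{(1/2-o(1))k}\le\rho\le n^{(2/3+o(1))k} & \mbox{if $r\ge3$,}\\[2pt]
\sigma=n^{(1+o(1))k} & \mbox{if $r\ge2$.}
\end{array}
\end{equation}
So, to first order in the exponent, (\ref{wa}) can be improved to
its square root for $\RM(2,m)$, and to no less for any fixed
$r\ge2$. We do not determine the constant in the exponent of $\rho$
for $r\ge3$.

The closest earlier result on these codes is that of Jiang, Xia,
and Fu \cite{JXF}. They showed that the smallest matrix with
$S(x)=S^\star(x)$ for $\RM(1,m)$ consists of all $n(n-1)(n-2)/24$
affine planes. Yakimenka {\it et al.} \cite{YSBK} bound $\rho$ from
above by adding random dual codewords to a given matrix, and Zhu
\cite{Zhu} bounds from below the row weight needed for $D(x)=I(x)$
in random regular LDPC codes. The counting argument of \cite{SV}
uses only the dual distance and gives lower bounds polynomial in
$n$ for fixed $r$. We know of no earlier superpolynomial lower bound
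on $\rho$, and no earlier improvement of the exponent in
(\ref{wa}), for Reed-Muller codes of fixed order.

Our lower bounds refine that counting argument. They use
generalized Hamming weights \cite{Wei} to control the rank of random
evaluation points, an idea taken from \cite{BHL,ASW}. The upper
bound for $r\ge2$ shrinks a set of candidate positions step by step,
in the manner of Kleitman and Winston \cite{KW}.

Section~\ref{prelim} translates the two goals into linear algebra
and proves the required estimates on polynomials.
Section~\ref{deadend} treats $\rho$, Section~\ref{stopping} treats
$\sigma$, and Section~\ref{conc} concludes.

\section{Definitions and Preliminaries} \label{prelim}

Logarithms are binary unless written $\ln$. The order $r$ is fixed,
$m$ is sufficiently large, and $o(1)$ refers to $m\to\infty$. Put
$k_r(u)=\sum_{i=0}^r\binom{u}{i}$. From now on, $n=2^m$ and
$k=k_r(m)\sim m^r/r!$.

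The positions of $\RM(r,m)$ are the points of $\F^m$. Its codewords
are the multilinear polynomials of degree at most $r$, which we
simply call {\em polynomials}. A non-zero polynomial has weight at
least $2^{-r}n$, and the dual code is $\RM(m-r-1,m)$ \cite{MS}. Let
$v(x)=v_r(x)\in\F^k$ list the values at $x$ of the monomials of
degree at most $r$. These vectors are the columns of a generator
matrix. The words {\em span}, {\em independent}, and {\em basis},
when applied to points, refer to their vectors $v(x)$.

A {\em check} is a non-empty set of points whose vectors sum to
zero, i.e., the support of a non-zero dual codeword. It has at least
$2^{r+1}$ points. We describe an erasure pattern by the set $K$ of
unerased positions, and say that a check {\em resolves} $K$ if
exactly one of its points lies outside $K$. The complement of $K$
is a stopping set if and only if no row resolves $K$. It is
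incorrigible if and only if $K$ is not spanning. Hence:
\begin{itemize}
\item[(i)] $D(x)=I(x)$ if and only if every spanning set
$K\ne\F^m$ is resolved by a row.
\item[(ii)] $S(x)=S^\star(x)$ if and only if every set resolved by
some check is resolved by a row.
\end{itemize}
Any family of checks satisfying (i) has rank $n-k$, since it
recovers all positions from a basis. It is therefore a parity-check
matrix.

We use the following consequence of the weight hierarchy of
Reed-Muller codes. It holds for every degree and every number of
variables.

\begin{lemma}[\cite{Wei,BHL}] \label{lwei}
If $u\ge0$ is an integer and $A$ is a set of at least $2^u$ points,
then the vectors $v_r(x)$, $x\in A$, have rank at least $k_r(u)$.
\end{lemma}

In the remainder of this section, $r\ge2$. Divide the $m$
coordinates into $L$ consecutive blocks of size $\lfloor m/L\rfloor$
or $\lceil m/L\rceil$. A random point has {\em profile}
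$(a_1,\ldots,a_L)$, where $a_j\ge0$, if its $j$th block takes each
value with probability at most $n^{-a_j}$, whatever the values of
the earlier blocks. Necessarily $a_j\le2/L$ and $\sum_ja_j\le1$. A
uniform point has a profile with sum one.

\begin{lemma} \label{lsum}
For every $\epsilon>0$ there are $L$ and $c>0$ such that the
following holds for large $m$. If $w\ge1$ and $X_1,\ldots,X_w$ are
independent copies of a point having a profile with sum $\alpha$,
then, for every $z\in\F^k$,
\begin{equation} \label{esum}
\Pr\Big[\sum_{i=1}^wv(X_i)=z\Big]\le
n^{-cw}+2^{-(\alpha^r-\epsilon)k}.
\end{equation}
\end{lemma}

\beginofproof
Put $\delta=1/L^2$ and $\alpha_j=a_1+\cdots+a_{j-1}$. Let $J$ be
the set of $j$ with $a_j\ge\delta$ and $\alpha_j\ge\delta$. For
$j\in J$, define
\[
u_j=\lfloor(\alpha_j-\delta)m\rfloor,\quad
R_j=\min\{\lceil w/2\rceil,k_{r-1}(u_j)\}.
\]

Fix $j\in J$, and let $Y_i$ consist of the first $j-1$ blocks of
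$X_i$. Let $G_j$ be the event that the vectors $v_{r-1}(Y_i)$ have
rank at least $R_j$. Each value of $Y_i$ has probability at most
$n^{-\alpha_j}$. By Lemma~\ref{lwei}, $v_{r-1}(Y_i)$ therefore lies
in a given subspace of dimension less than $k_{r-1}(u_j)$ with
probability at most $n^{-\delta}$. If $G_j$ fails, more than $w/2$
of these vectors lie in the span of their predecessors, and each
such span has dimension less than $k_{r-1}(u_j)$. So $G_j$ fails
with probability at most $2^wn^{-\delta w/2}$.

Let $A_j$ be the event that $\sum_iv(X_i)$ agrees with $z$ on each
monomial that is a variable of block $j$ times a monomial in the
earlier blocks. Condition on values of $Y_1,\ldots,Y_w$ satisfying
$G_j$, and select $R_j$ indices whose vectors $v_{r-1}(Y_i)$ are
linearly independent. Once the $j$th blocks of the other points are
fixed, $A_j$ determines the $j$th blocks of the selected points.
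Thus $A_j$ has conditional probability at most $n^{-a_jR_j}$.
Exposing the blocks in order, we see that the left-hand side of
(\ref{esum}) is at most
\begin{equation} \label{twoterms}
L2^wn^{-\delta w/2}+\prod_{j\in J}n^{-a_jR_j}.
\end{equation}

If some $R_j$ equals $\lceil w/2\rceil$, the product is at most
$n^{-\delta w/2}$. Otherwise, its negative logarithm is
\[
m\sum_{j\in J}a_jk_{r-1}(u_j)=
\Big(\sum_{j\in J}ra_j(\alpha_j-\delta)^{r-1}+o(1)\Big)k,
\]
uniformly in the profile. Compare the last sum with the Riemann sum
of $\int_0^\alpha rx^{r-1}dx=\alpha^r$ on intervals of lengths
$a_j\le2/L$. The intervals with $j\notin J$ have total length
$O(1/L)$. So the sum is at least $\alpha^r-O(1/L)$, with a constant
depending only on $r$. Take $L$ large and $c=\delta/3$.
\endofproof

For a non-empty set $Z$ of points, let $\bias_Z(f)$ be the average
of $(-1)^{f(x)}$ over $x\in Z$. We omit $Z$ if $Z=\F^m$. In that
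case the next lemma is known \cite{BHL,KLP}, but we need it for
arbitrary sets.

\begin{lemma} \label{lbias}
Let $\epsilon,\eta\in(0,1)$. For large $m$ and every set $Z$ of
size $n^\alpha$, at most $2^{(1-\alpha^r+\epsilon)k}$ polynomials
$f$ satisfy $|\bias_Z(f)|\ge\eta$.
\end{lemma}

\beginofproof
Take $L$ and $c$ from Lemma~\ref{lsum} for $\epsilon/2$. Call a set
$Z'$ {\em regular} if there are integers $b_1,\ldots,b_L$ such that
every prefix of $j-1$ blocks occurring in $Z'$ has at least
$2^{b_j}$ and fewer than $2^{b_j+1}$ one-block extensions occurring
in $Z'$. Then $\sum_jb_j\ge\log|Z'|-L$, and a uniform point of $Z'$
has the profile $a_j=\max\{b_j-L,0\}/m$. Its sum is at least
$(\log|Z'|-L-L^2)/m$.

Every non-empty set has a regular subset containing a fraction at
least $(m+1)^{-L}$ of its points. Indeed, for $j=L,\ldots,1$,
classify the remaining points by the integer part of the logarithm
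of the number of one-block extensions of their prefix of $j-1$
blocks, and keep the largest class. Each step discards whole
prefixes, so it preserves what the earlier steps achieved.

Remove such subsets from $Z$ until fewer than $\eta|Z|/2$ points
remain. This gives at most $2(m+1)^L/\eta$ regular pieces, each
having a profile with sum at least $\alpha-o(1)$. If
$|\bias_Z(f)|\ge\eta$, then $|\bias_{Z'}(f)|\ge\eta/2$ for some
piece $Z'$.

Let $w$ be the least even integer with $w\ge k/(cm)$, and let
$X_1,\ldots,X_w$ be independent uniform points of $Z'$. By
orthogonality of characters and Lemma~\ref{lsum},
\begin{align*}
\sum_f\bias_{Z'}(f)^w&=2^k\Pr\Big[\sum_{i=1}^wv(X_i)=0\Big]\\
&\le1+2^{(1-\alpha^r+\epsilon/2+o(1))k}.
\end{align*}
The number of $f$ with $|\bias_{Z'}(f)|\ge\eta/2$ is at most
$(2/\eta)^w=2^{o(k)}$ times this. Summing over the pieces completes
the proof.
\endofproof

From here on, $X_1,X_2,\ldots$ are independent uniform points of
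$\F^m$. For a set $S$ of indices, let $E_S$ be the event that
$\sum_{i\in S}v(X_i)=v(y)$ for some point $y$. If a check of size
at most $t+1$ resolves $\{X_1,\ldots,X_N\}$, then $E_S$ occurs for
some $S\subseteq\{1,\ldots,N\}$ with $2\le|S|\le t$. The next
lemma bounds the probability of this. It is false for $r=1$, which
is why that case behaves differently.

\begin{lemma} \label{lshort}
Let $\epsilon>0$ and $t\le N\le2k$. Summing over the sets
$S\subseteq\{1,\ldots,N\}$ with $2\le|S|\le t$, we have
\[
\sum_S\Pr[E_S]\le o(1)+2^{-(1-\epsilon)k}\sum_{s=0}^t\binom Ns.
\]
\end{lemma}

\beginofproof
Let $s=|S|$. The constant monomial shows that $E_S$ is impossible
for even $s$.

Suppose $s$ is odd, $3\le s\le m$, and $E_S$ occurs. Form the
matrix with the $s+1$ columns $(1,X_i)$, $i\in S$, and $(1,y)$.
Every monomial of degree at most two sums to zero over these
columns. So the row space is self-orthogonal, and the rank is at
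most $(s+1)/2$. At least $(s-1)/2$ of the $X_i$ then lie in the
affine hull of their predecessors in $S$, and these hulls have at
most $2^{(s-1)/2}\le\sqrt n$ points. Hence
\[
\Pr[E_S]\le2^sn^{-(s-1)/4}\le2^sn^{-s/6}.
\]

For $s>m$, Lemma~\ref{lsum} with $\epsilon/2$ and a union bound
over $y$ give $\Pr[E_S]\le n^{-cs/2}+2^{-(1-\epsilon)k}$ for large
$m$. There are at most $N^s$ sets of size $s$, and $N=n^{o(1)}$.
So the terms $2^sn^{-s/6}$ and $n^{-cs/2}$ contribute $o(1)$ in
total.
\endofproof

Finally, $s$ given points all belong to $\{X_1,\ldots,X_N\}$ with
probability at most $(N/n)^s$. Thus, for $1\le t\le N\le2k$, a
given check with more than $t$ points resolves this set with
probability at most
\begin{equation} \label{long}
(t+1)(N/n)^t=n^{-(1-o(1))t}.
\end{equation}

\section{Dead-End Set Results} \label{deadend}

We begin with first-order codes. Here a set is spanning if and only
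if its affine hull is $\F^m$, and the checks of size four are the
affine planes. The following result shows that $D(x)=I(x)$ takes
fewer rows than $S(x)=S^\star(x)$ by a factor of order $m^2$.

\begin{theorem} \label{tfirst}
For large $m$,
\[
2^{-12}\,\frac{n^3}{m^2}\le\rho(\RM(1,m))\le2^{11}\,\frac{n^3}{m^2}.
\]
\end{theorem}

\beginofproof
For the lower bound, suppose $\bf H$ has at most $2^{-12}n^3/m^2$
rows. Put each point in $K_0$ independently with probability
$q=8m/n$. Call a set {\em dangerous} if it is obtained from a row
by omitting one point. A row of size $w\ge4$ contributes, on
average, $wq^{w-1}\le4q^3$ dangerous subsets of $K_0$. The expected
total is at most $m/2$, so with probability at least $1/2$ there
are at most $m$ of them.

By Chernoff's bound, a given non-zero affine function equals one on
more than $m$ points of $K_0$, except with probability at most
$e^{-9m/8}$. Since $2^{m+1}e^{-9m/8}\to0$, some $K_0$ has this
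property for all such functions and has at most $m$ dangerous
subsets. Delete one point from each dangerous subset. The remaining
set is spanning, is not $\F^m$, and is resolved by no row. So (i)
fails.

For the upper bound, choose $\ell$ with $m/20<2^\ell\le m/10$, and
a chain of subspaces
\[
W_{2\ell}\subseteq\cdots\subseteq W_0=U_0\subseteq\cdots\subseteq
U_{2\ell}=\F^m,
\]
where $W_j$ has codimension $\ell+j$ and $U_j$ has codimension
$\ell-\lfloor j/2\rfloor$. Take as rows all planes
$\{a,a+u,b,b+u\}$ with $u\in W_j$ and $a+b\in U_j$ for some $j$.
Their number is at most
\[
\sum_jn|W_j||U_j|\le3n^3/4^\ell\le1200\,n^3/m^2.
\]

Let $K\ne\F^m$ be a spanning set that none of these rows resolves.
We show that $K$ is invariant under a large group of translations.
For each $j$ and each coset $\Gamma$ of $U_j$ meeting $K$, let
$V_j(\Gamma)$ be the subspace of all $u\in W_j$ whose translations
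preserve $K\cap\Gamma$. If $a,a+u\in K\cap\Gamma$ with $u\in W_j$,
then $b+u\in K$ for every $b\in K\cap\Gamma$, since otherwise a row
would resolve $K$. Thus $V_j(\Gamma)$ contains every difference of
two points of $K\cap\Gamma$ that lies in $W_j$.

This has two consequences. For $j=0$, the set $K\cap\Gamma$ is a
coset of $V_0(\Gamma)$. For $j<2\ell$, if $\Gamma'$ is the coset of
$U_{j+1}$ containing $\Gamma$, then
$V_j(\Gamma)\cap W_{j+1}\subseteq V_{j+1}(\Gamma')$. Hence
$V_j(\Gamma)$ lies in the span of $V_{j+1}(\Gamma')$ and one further
vector. Writing $V=V_{2\ell}(\F^m)$ and bounding the dimension of
the affine hull of $K$, we obtain
\[
m\le2^\ell+\sum_{j=0}^{2\ell-1}2^{\ell-\lfloor j/2\rfloor}+\dim V
\le\frac m2+\dim V.
\]
So $K$ is invariant under a subspace $V'$ of dimension
$\lceil m/2\rceil$.

A few more rows deal with such sets. There are at most $2^{2m^2}$
products of three cosets of a common subspace of dimension
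$\lceil m/2\rceil$. Each contains a fraction at least $n^{-3/2}$ of
all triples of points. Hence, with positive probability, a list of
$\lceil2m^2n^{3/2}\rceil$ random triples meets every such product.
Fix such a list, and add the row $\{x,y,z,x+y+z\}$ for each of its
triples with distinct entries.

As $K$ is spanning and is not $\F^m$, it is not an affine subspace.
So there are $a,b,c\in K$ with $a+b+c\notin K$. A listed triple in
$(a+V')\times(b+V')\times(c+V')$ has $x,y,z\in K$ and
$x+y+z\notin K$. Its entries are therefore distinct, and its row
resolves $K$. Thus (i) holds.
\endofproof

From order two on, no polynomial number of rows suffices.

\begin{theorem} \label{tlower}
For fixed $r\ge2$,
\[
\rho(\RM(r,m))\ge n^{(1/2-o(1))k}.
\]
\end{theorem}

\beginofproof
Fix $\gamma\in(0,1/2)$, and choose $\eta,\epsilon\in(0,1)$ with
$(1+\eta)H(1/2-\gamma)<1-\epsilon$. Put
$N=\lfloor(1+\eta)k\rfloor$, $t=\lfloor(1/2-\gamma)k\rfloor$, and
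$K=\{X_1,\ldots,X_N\}$.

The set $K$ fails to span only if a non-zero polynomial vanishes on
it. Separate the polynomials according to whether
$|\bias(f)|<\eta'$. By Lemma~\ref{lbias}, the probability of
failure is at most
\[
2^k\Big(\frac{1+\eta'}2\Big)^N+2^{\epsilon'k}(1-2^{-r})^N,
\]
which tends to zero for sufficiently small constants
$\eta',\epsilon'>0$.

Next, $\sum_{s\le t}\binom Ns\le2^{(1+\eta)kH(1/2-\gamma)}$. So, by
Lemma~\ref{lshort}, with probability $1-o(1)$ no check of size at
most $t+1$ resolves $K$.

If $D(x)=I(x)$, then by (i) a larger row resolves $K$ with
probability $1-o(1)$. By (\ref{long}), this takes at least
$n^{(1/2-\gamma-o(1))k}$ rows. Let $\gamma\to0$.
\endofproof

The proof also shows that some row must have weight at least
$(1/2-o(1))k$, compared with the weight $k+1$ that suffices by
\cite[Theorem 3]{WA}.

We turn to the upper bound. All checks of size up to about $k/2$
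can be afforded, so the difficulty lies in the sets $K$ that only
larger checks resolve. For such a set, we find a polynomial that
vanishes on almost all of a basis in $K$, but equals one on more
than half of the candidate positions. Specifying this polynomial
narrows down the basis, and Lemma~\ref{lbias} bounds the cost of
specifying it.

To keep account of the cost, define on $[0,1]$
\[
\begin{array}{lll}
\pi(\alpha)=2/3-\alpha^3/6, & g(\alpha)=1-\alpha^2 & \mbox{if $r=2$,}\\
\pi(\alpha)=2/3, & g(\alpha)=1 & \mbox{if $r\ge3$,}
\end{array}
\]
and put $\Phi(\alpha)=\alpha\pi(\alpha)$ and
$\lambda(\alpha)=-\log(1-\pi(\alpha))$. In both cases
$1/2\le\pi\le2/3$ and $1\le\lambda<2$, and $\Phi$ is concave and
non-decreasing.

\begin{lemma} \label{lphi}
On $[0,1]$, we have $\Phi'(\alpha)\lambda(\alpha)\ge g(\alpha)$.
\end{lemma}

\beginofproof
For $r\ge3$, this says $\frac23\log3\ge1$. For $r=2$, we have
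$\lambda=\log(6/(2+\alpha^3))$, and we claim that
$\lambda\ge(3-\alpha^2)/2$. If $\alpha\le1/3$, then
$\lambda\ge\log(162/55)>3/2$. If $\alpha\ge1/3$, then
$\ln x\ge1-1/x$ gives $\lambda\ge1+0.48(1-\alpha^3)$. The claim then
follows from $0.96(1+\alpha+\alpha^2)\ge1+\alpha$, which holds in
this range. Finally,
\begin{align*}
\Phi'\lambda&\ge\tfrac13(1-\alpha^3)(3-\alpha^2)\\
&=1-\alpha^2+\tfrac13\alpha^2(1-\alpha)(2-\alpha-\alpha^2),
\end{align*}
and the last term is non-negative.
\endofproof

\begin{theorem} \label{tupper}
We have $\rho(\RM(2,m))\le n^{(1/2+o(1))k}$. For fixed $r\ge3$, we
have $\rho(\RM(r,m))\le n^{(2/3+o(1))k}$.
\end{theorem}

\beginofproof
Fix $\eta\in(0,1/10)$. We give a random procedure that does not
depend on $K$ and, for every spanning $K\ne\F^m$, outputs a check
resolving $K$ with probability at least
\begin{equation} \label{P}
P=2^{-(\Phi(1)+3\eta+o(1))km}.
\end{equation}
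There are fewer than $2^n$ sets $K$. So, with positive probability,
the checks output by $\lceil n/P\rceil$ independent runs satisfy
(i). Since $\Phi(1)$ is $1/2$ for $r=2$ and $2/3$ for $r\ge3$, the
theorem follows on letting $\eta\to0$.

The state of the procedure is a pair $(F,Z)$ of sets of points,
initially $(\emptyset,\F^m)$. Write $|Z|=n^\alpha$, with $\alpha=0$
if $Z$ is empty. Let ${\cal F}(Z)$ be the set of polynomials that
equal one on at least $(1/2+\eta)|Z|$ points of $Z$. For non-empty
$Z$, Lemma~\ref{lbias} gives
\begin{equation} \label{list}
|{\cal F}(Z)|\le2^{(g(\alpha)+\eta)k}.
\end{equation}
In each round, the procedure selects one of the following three
moves. This choice and all choices within a move are uniform.
\begin{enumerate}
\item Choose a point of $Z$ and add it to $F$.
\item Choose $f\in{\cal F}(Z)$ and $b\in\F^m$. Add $b$ to $F$, and
delete from $Z$ the points at which $f$ equals one.
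\item Choose $w\in\{0,\ldots,k\}$, a sequence of $w$ points of $Z$,
a subset of $F$, and a point of $\F^m$. Output the set of all points
so chosen, and stop.
\end{enumerate}
After move 1 or 2, all points in the span of $F$ are deleted from
$Z$. If a choice is impossible, the procedure stops without output.

Fix a spanning $K\ne\F^m$. Call a state {\em good} if $F$ is an
independent subset of $K$, no point of $Z$ is in the span of $F$,
and $F\cup(Z\cap K)$ is spanning. The initial state is good. For
each good state we specify a favorable outcome of the next round.
Its {\em cost} is the negative logarithm of its probability.

{\em Case A: $Z\ne\emptyset$ and $|Z\cap K|\ge\eta|Z|$.} The
favorable outcome is move 1 with a point of $K$. It costs at most
$\log(3/\eta)$, and the new state is good.

If Case A does not apply, fix a basis $B$ with
$F\subseteq B\subseteq F\cup(Z\cap K)$. Define polynomials $f_b$ by
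\[
v(x)=\sum_{b\in B}f_b(x)v(b).
\]
Then $f_b$ vanishes on $B\setminus\{b\}$. For $x\notin K$, the set
\[
Q_x=\{x\}\cup\{b\in B:f_b(x)=1\}
\]
is a check resolving $K$. Let $w(x)\le k$ be the number of its
points in $B\setminus F$. All of these points lie in $Z$.

{\em Case B: $\alpha\le\eta$, or $w(x)\le(\pi(\alpha)+2\eta)k$ for
some $x\notin K$.} Take such an $x$, or any $x\notin K$ if
$\alpha\le\eta$. The favorable outcome is move 3 with output $Q_x$.
It costs at most
\[
\alpha m\,w(x)+k+\log(3n(k+1))\le(\Phi(\alpha)+2\eta)km+O(k).
\]

{\em Case C: neither A nor B applies.} More than $(1-\eta)|Z|$
points $x\in Z$ lie outside $K$, and each has
$w(x)>(\pi(\alpha)+2\eta)k$. By averaging, some $b\in B\setminus F$
has $f_b=1$ on at least
\[
(1-\eta)(\pi(\alpha)+2\eta)|Z|\ge(\pi(\alpha)+\eta)|Z|
\]
points of $Z$. In particular, $f_b\in{\cal F}(Z)$. The favorable
outcome is move 2 with $f_b$ and $b$. The new state is good, because
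the other points of $B\setminus F$ stay in $Z$. Its exponent
satisfies $\alpha'\le\alpha-\lambda(\alpha)/m$. This is also true
if $Z$ becomes empty, since $\alpha>\eta\ge2/m$. By concavity and
Lemma~\ref{lphi},
\[
m(\Phi(\alpha)-\Phi(\alpha'))\ge\Phi'(\alpha)\lambda(\alpha)\ge
g(\alpha).
\]
So, by (\ref{list}), the cost is at most
\[
(\Phi(\alpha)-\Phi(\alpha'))km+\eta k+\log(3n).
\]

Cases A and C enlarge the independent set $F$, so together they
occur at most $k$ times, and then Case B occurs. Case C at least
halves $Z$, so it occurs at most $m$ times. The exponent $\alpha$
never increases. Along every sequence of favorable outcomes, the
costs therefore sum to at most
\[
(\Phi(1)+3\eta)km+O(k\log(1/\eta)+m^2).
\]
As $k\to\infty$ faster than $m$, this proves (\ref{P}).
\endofproof

Theorems~\ref{tlower} and \ref{tupper} together give
\begin{equation} \label{second}
\log\rho(\RM(2,m))=(1/4+o(1))\,m^3.
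\end{equation}

We close this section with the high-rate duals of these codes. They
have redundancy $k=k_r(m)$, so (\ref{ht}) bounds $\rho$ by
$2^{k-1}$. The computation is similar to the analysis of random
erasures in \cite{ASW}.

\begin{theorem} \label{thigh}
For fixed $r\ge2$ and $k=k_r(m)$,
\[
\rho(\RM(m-r-1,m))=2^{(1-o(1))k}.
\]
\end{theorem}

\beginofproof
The rows are now polynomials, and an erasure set is incorrigible
if and only if its points are dependent. Fix $\gamma\in(0,1/2)$,
and erase $X_1,\ldots,X_N$, where $N=\lfloor(1-\gamma)k\rfloor$. By
Lemma~\ref{lsum} with $\epsilon=\gamma/2$, the vectors $v(X_i)$ are
dependent with probability at most
\[
\sum_{s=1}^N\binom Ns\big(n^{-cs}+2^{-(1-\gamma/2)k}\big)=o(1).
\]
So, if $D(x)=I(x)$, then with probability $1-o(1)$ some row equals
one at exactly one $X_i$.

A row of weight $\phi n$ does so with probability at most
$N(1-\phi)^{N-1}$. By Lemma~\ref{lbias}, there are only $2^{o(k)}$
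non-zero rows with $\phi\le1/2-\gamma$. Each has $\phi\ge2^{-r}$,
so together they contribute $o(1)$. Every other row contributes at
most $N(1/2+\gamma)^{N-1}$. Letting $\gamma\to0$ gives the lower
bound, and (\ref{ht}) gives the upper bound.
\endofproof

\section{Stopping Set Results} \label{stopping}

The saving in Theorem~\ref{tupper} relies on $K$ being spanning,
which leaves a choice of the bit to recover first. Condition (ii)
also covers sets $K$ that offer no such choice. We show that, for
this goal, the exponent in (\ref{wa}) cannot be improved. First we
sharpen Lemma~\ref{lsum} for long sums of uniform points.

\begin{lemma} \label{lflat}
Fix $r\ge2$ and $\gamma>0$. For large $m$, every $w\ge\gamma k$,
and every $z\in\F^k$,
\[
\Pr\Big[\sum_{i=1}^wv(X_i)=z\Big]\le3\cdot2^{-k}.
\]
If $w$ is even and $z=0$, this probability is at least $2^{-k}$.
\end{lemma}

\beginofproof
The probability equals $2^{-k}\sum_f\pm\bias(f)^w$, with all signs
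positive if $z=0$. This gives the second statement. In the sum of
absolute values, the two constant polynomials contribute $2$. The
polynomials with $|\bias(f)|<2^{-2/\gamma}$ contribute at most
$2^{-k}$. By Lemma~\ref{lbias}, only $2^{o(k)}$ non-constant
polynomials remain. Each has $|\bias(f)|\le1-2^{1-r}$, so they
contribute $o(1)$.
\endofproof

\begin{theorem} \label{tsigma}
For fixed $r\ge2$,
\[
\sigma(\RM(r,m))=n^{(1+o(1))k}.
\]
\end{theorem}

\beginofproof
If a check resolves $K$, then so does a minimal check contained in
it, and a minimal check has at most $k+1$ points. Hence the matrix
of \cite[Theorem 3]{WA} satisfies (ii), and $\sigma\le n^{k+1}$.

For the lower bound, fix $\gamma\in(0,1/3)$. Let $w$ be the largest
even integer not exceeding $(1-\gamma)k$, and put
$t=\lfloor w-\gamma k\rfloor$ and $K=\{X_1,\ldots,X_{w-1}\}$. We
condition on the event $\Omega$ that $\sum_{i=1}^wv(X_i)=0$. By
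Lemma~\ref{lflat}, $\Pr[\Omega]\ge2^{-k}$. If an event $A$ depends
on at most $t$ of the points, then applying the same lemma to the
sum over the other points gives
\begin{equation} \label{cond}
\Pr[A\mid\Omega]\le3\Pr[A].
\end{equation}

By (\ref{cond}), the points $X_1,\ldots,X_w$ are distinct with
conditional probability at least $1-3w^2/n$. In that case they form
a check resolving $K$. By (\ref{cond}) and Lemma~\ref{lshort} with
$\epsilon=\gamma/2$, the conditional probability that a check of
size at most $t+1$ resolves $K$ is at most
\[
o(1)+3\cdot2^{w-(1-\gamma/2)k}=o(1).
\]
So, if (ii) holds, a larger row resolves $K$ with conditional
probability $1-o(1)$. By (\ref{long}), each such row does so with
conditional probability at most
\[
2^kn^{-(1-o(1))t}=n^{-(1-2\gamma-o(1))k}.
\]
Letting $\gamma\to0$ completes the proof.
\endofproof

In particular, $\sigma=\rho^{\,2+o(1)}$ for $\RM(2,m)$, and
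$\sigma\ge\rho^{\,3/2-o(1)}$ for every fixed $r\ge3$.

\section{Conclusion} \label{conc}

We have bounded the number of parity checks that make iterative
erasure decoding of Reed-Muller codes of fixed order optimal. For
recovering whole codewords, the number is of order $n^3/\log^2n$ at
order one. At order two, its logarithm is asymptotically half that
of the bound of Weber and Abdel-Ghaffar, and no higher fixed order
allows a smaller fraction. For recovering every recoverable bit, the
exponent of their bound is asymptotically exact at every fixed order
from two on. The gap between eight and fourteen rows in their
example thus grows to a factor of order $\log^2n$ for first-order
codes, and to a squaring for second-order codes.

For fixed $r\ge3$, we have only placed the constant in the exponent
of $\rho$ between $1/2$ and $2/3$. Our results also do not cover
orders for which both $r$ and $m-r$ grow, and in particular they do
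not cover Reed-Muller codes of constant rate.

\end{document}
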